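\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Pivoting and the numerical stability of root deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical way to solve a polynomial equation of degree $n$ is to compute one root, divide it out, and repeat. The standard advice is to remove the roots in order of increasing modulus. We prove that this order is unstable for polynomials with independent complex Gaussian coefficients. With probability tending to $1$, every root is well-conditioned and yet a single rounding error can be magnified by $\exp(\omega_n\sqrt n)$, for any given $\omega_n\to0$. We then give a greedy pivoting rule whose growth factor is $\exp(O(\log^3n))$ for every polynomial with nonzero roots. Suppose the coefficients of such a polynomial are perturbed at random by small relative amounts of size $u\exp(C\log^3n)$, where $u$ is the unit roundoff, and that starting values which isolate the perturbed roots are available. With high probability, Newton's method with pivoted deflation then returns, in floating point arithmetic, the exact roots of one polynomial whose coefficients are within $u\exp(O(\log^3n))$ of the given ones, relative to the Newton polygon. The bound does not depend on the conditioning or multiplicity of the given roots.
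\end{abstract}

\section{Introduction}

Let $p(z)=p_0+p_1z+\cdots+p_nz^n$ have complex coefficients, with $p_0p_n\neq0$. To find all its roots, one may find a single root $a$, replace $p$ by $p/(z-a)$, and start over. We ask what rounding errors do to this process when $n$ is large. In particular, we ask whether the $n$ computed numbers are the exact roots of one polynomial close to $p$.

A single division is well understood. Wilkinson \cite{W63} analyzed Horner's recurrence and recommended removing the roots in order of increasing modulus, and the Jenkins--Traub algorithm \cite{JT} aims at that order. Peters and Wilkinson \cite{PW} gave a composite recurrence that works for a root of any size. In either case the error is small compared to the current quotient. To be compared with $p$, it must be multiplied by all the factors removed earlier. The general bound for this effect is $2^n$ (see \cite{PR}), and the roots of unity in their natural order are a familiar example of exponential growth \cite{SV}.

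Navarrete and Viswanath \cite{NV} raised two doubts about deflation. They suggested that individual roots may be more accurate if it is avoided. They also observed that the errors in the roots of a nearby polynomial are strongly correlated, argued that a stable root finder should reproduce the symmetric functions of the roots, and suspected that deflation keeps the algorithms in use from doing so. We find that both doubts are justified for the customary order, even on typical polynomials. The fault, however, lies with the order. With pivoting, deflation creates the required correlations.

In Section 2, we define a growth factor that plays the same role as the growth factor of Gaussian elimination. We then take the $p_j$ to be independent complex Gaussians. With probability tending to $1$, all roots have condition number at most $n^4$, but in the order of increasing modulus one rounding error can be magnified by $\exp(\omega_n\sqrt n)$, however slowly $\omega_n$ tends to $0$ (Theorem \ref{thm:random}). The proof relies on the description of the zeros of a random power series due to Peres and Vir\'ag \cite{PV}.

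In Section 3, we introduce the pivoting rule. If $A$ is the product of the $k$ factors removed so far, the next root should maximize
\begin{equation}\label{eq:plain}
|A(a)|\big/|p'(a)|^{k/n}.
\end{equation}
With provisions for tight clusters and for roots of very different sizes, this rule has growth factor $\exp(O(\log^3n))$ for every $p$ (Theorem \ref{thm:growth}). Like Wilkinson's bound for complete pivoting \cite{W61}, the bound is quasi-polynomial.

Without the denominator, (\ref{eq:plain}) is the Leja ordering \cite{R,CR}. Weighted Leja points are treated by Saff and Totik \cite{ST}, who determine their limiting distribution. A limiting distribution controls products of $n$ factors only to within $e^{o(n)}$. The closest quantitative results we know concern the Lebesgue constants of unweighted Leja points. These are subexponential in the plane, as shown by Totik \cite{T}, and polynomially bounded on an interval, as shown by Andrievskii and Nazarov \cite{AN}. We need upper and lower bounds for weighted products at points scattered over the plane, and we obtain them by counting the records of a random walk.

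A good order for the exact roots does not by itself give stability. If $p$ is ill-conditioned, each rounding error may move the remaining roots so far that the order loses its meaning. In Section 4, we show that one small random perturbation of the coefficients prevents this for the entire computation. The result is a backward error of $u\exp(O(\log^3n))$ for every $p$, with high probability, whenever that quantity is small (Theorem \ref{thm:main}). All symmetric functions are then reproduced at once. The pivots are chosen from rough approximations that isolate the roots of the perturbed polynomial, and we take these approximations as given.

Backward stability has been studied more thoroughly for root finders based on eigenvalues. Aurentz et al.\ \cite{AMRVW} prove a normwise bound. Tisseur and Van Barel \cite{TVB} prove a bound relative to the Newton polygon, under an assumption about the errors of the QZ algorithm. Imbach and Moroz \cite{IM} give a fast method whose precision depends on the condition numbers. We know of no earlier subexponential bound on the backward error of repeated deflation that applies to ill-conditioned polynomials.

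\section{Deflation of polynomials}

We begin with one step of deflation. Then we define the growth factor and estimate it for random polynomials.

Arithmetic is complex. Each operation is assumed to have relative error at most $u$, where $u$ is the unit roundoff multiplied by a small constant \cite{H}. Overflow and underflow are ignored. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. Throughout, $n\ge2$ and $p_0p_n\ne0$.

For a polynomial $f=\sum f_jz^j$ of degree at most $n$, write $M_f(r)=\max_{|z|=r}|f(z)|$ and $|f|(r)=\sum|f_j|r^j$. By Cauchy's inequality,
\begin{equation}\label{eq:cauchy}
\max_j|f_j|r^j\le M_f(r)\le|f|(r)\le(n+1)\max_j|f_j|r^j.
\end{equation}
We measure a perturbation $e$ of $f$ by
\[
\|e\|_f=\sup_{r>0}\frac{M_e(r)}{M_f(r)}.
\]
The \emph{backward error} of computed roots $a_1,\dots,a_n$ is $\epsilon=\|\hat p-p\|_p$, where $\hat p=p_n\prod(z-a_k)$. From (\ref{eq:cauchy}),
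\begin{equation}\label{eq:coef}
|\hat p_j-p_j|\le\epsilon\inf_r\frac{M_p(r)}{r^j}\le(n+1)\epsilon h_j,\qquad h_j=\inf_r\max_i|p_i|r^{i-j}.
\end{equation}
The sequence $h_j$ is the least log-concave majorant of $|p_j|$, that is, the Newton polygon. Thus $\epsilon$ bounds the min-max elementwise backward error of \cite{TVB} up to a factor $n+1$. One cannot ask for $|p_j|$ in place of $h_j$, even for quadratics \cite{MVD}.

Letting $r\to0$ shows that the product of the roots has relative error at most $\epsilon$. Taking $j=n-1$ and $r=n\max|z_i|$, where the $z_i$ are the true roots, shows that their sum has error at most $3n\epsilon\max|z_i|$. In addition $|p(a_k)|\le\epsilon|p|(|a_k|)$, so that each $a_k$ is an $\epsilon$-pseudozero in the sense of \cite{M,NV}.

The converse of the last statement is false. If $p=(z-1)^2-s^2$ and $\sqrt u\le s\le1/2$, then $1-s$ and $1+s+u/s$ are both $u$-pseudozeros, but their sum is off by $u/s$. Computing every root separately from $p$, with a residual at the level of rounding errors, therefore does not guarantee a small backward error.

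\subsection{Deflation by one root}

Let $f$ have degree $m\le n$ and let $a\ne0$. With $q_{-1}=q_m=0$, the coefficient of $z^j$ in the equation $(z-a)q=f$ may be used in either of two ways:
\begin{equation}\label{eq:rec}
q_{j-1}=f_j+aq_j\qquad\text{or}\qquad q_j=(q_{j-1}-f_j)/a.
\end{equation}
The first is Horner's recurrence. In \emph{composite deflation} \cite{PW}, one picks $s$ so that $|f_s||a|^s$ is largest, to within a factor of $2$. The first recurrence is used for $j=m,\dots,s+1$ and the second for $j=0,\dots,s-1$. The following analysis is in essence that of Peters and Wilkinson.

Put $T(r)=\max|f_j|r^j$. The quantity $|f_i||a|^{i-j}r^j$ is monotone in $j$. It equals $|f_i|r^i$ at $j=i$ and is at most $2|f_s|r^s$ at $j=s$. Hence
\begin{equation}\label{eq:between}
|f_i||a|^{i-j}r^j\le2T(r)\quad\text{if $j$ lies between $i$ and $s$.}
\end{equation}
Let $\hat q$ be the computed quotient, let $e=(z-a)\hat q-f$, and assume $nu\le c$. By induction, $|a\hat q_j|\le2\sum_{i>j}|f_i||a|^{i-j}$ for $j>s$, and $|\hat q_{j-1}|\le2\sum_{i<j}|f_i||a|^{i-j}$ for $j<s$. Each use of (\ref{eq:rec}) takes two operations, so
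\[
|e_j|\le3u\bigl(|f_j|+|a\hat q_j|\bigr)\quad(j>s),\qquad
|e_j|\le3u\bigl(|f_j|+|\hat q_{j-1}|\bigr)\quad(j<s).
\]
By (\ref{eq:between}), $|e_j|r^j\le Cnu\,T(r)$ for all $j\neq s$ and all $r$.

The remaining coefficient is determined by $e(a)=-f(a)$. If $|f(a)|\le\eta|f|(|a|)$, we get $|e_s||a|^s\le C(n\eta+n^2u)T(|a|)$, and therefore $|e_s|\le C(n\eta+n^2u)|f_s|$. Adding over $j$ gives the following theorem.

\begin{thm}\label{thm:one}
If $nu\le c$, $a\neq0$, and $|f(a)|\le\eta|f|(|a|)$, composite deflation in floating point arithmetic gives $(z-a)\hat q=f+e$ with $\|e\|_f\le C(n\eta+n^2u)$.
\end{thm}

\subsection{The growth factor}

Suppose the roots of $p$ are removed in the order $z_1,\dots,z_n$. Let $A_k=\prod_{i\le k}(z-z_i)$ and $Q_k=p/A_k$. An error $e$ in $Q_k$ amounts to an error $A_ke$ in $p$. Accordingly, we define the \emph{growth factor} of the order by
\[
g=\max_{0\le k\le n}\ \sup_{r>0}\frac{M_{A_k}(r)M_{Q_k}(r)}{M_p(r)}.
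\]

The growth factor is not sensitive to the positions of the roots. Suppose $f(a)=0$ and $q=f/(z-a)$. The two recurrences (\ref{eq:rec}) give
\[
aq_jr^j=\sum_{i>j}f_ir^i(a/r)^{i-j}=-\sum_{i\le j}f_ir^i(r/a)^{j-i}.
\]
Using the first sum when $r\ge|a|$ and the second otherwise, we find $|a|M_q(r)\le n^2M_f(r)$. Moving $a$ by a relative amount $\Delta$ thus changes $f$ by at most $n^2\Delta$ in the norm $\|\cdot\|_f$. Now let $\tilde f$ have the same leading coefficient as $f$, with every root moved by a relative amount at most $\Delta\le n^{-3}$. Moving the roots one at a time gives
\begin{equation}\label{eq:move}
\|\tilde f-f\|_f\le(1+n^2\Delta)^n-1\le2n^3\Delta.
\end{equation}
Applying this to $A_k$, $Q_k$, and $p$, we see that
\begin{equation}\label{eq:gmove}
\text{relative changes of at most $n^{-3}/8$ in the roots multiply $g$ by at most $3$.}
\end{equation}

\subsection{The order of increasing modulus}

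Let $p_0,p_1,\dots$ be independent standard complex Gaussians. Let $F(z)=\sum_{j\ge0}p_jz^j$, and let $p$ be its truncation to degree $n$. With probability tending to $1$,
\begin{equation}\label{eq:typical}
|p|(1)\le2n,\qquad|p_0|\ge n^{-1/2},\qquad|p_n|\ge n^{-1/2}.
\end{equation}

We first check that the roots are well-conditioned. The image of the set $\{|z|\le1,\ |p'(z)|\le1/n\}$ under $p-p_0$ does not depend on $p_0$ and has area at most $\pi/n^2$. It contains $-p_0$ with probability at most $1/n^2$. Outside that event, every root $a$ in the closed unit disc has $|p'(a)|>1/n$, and it also has $|a|\ge|p_0|/|p|(1)$. By (\ref{eq:typical}), its relative condition number $|p|(|a|)/|ap'(a)|$ is at most $n^4$ for large $n$. Reversing the coefficients gives the same bound for the other roots.

Let $s_p(r)$ be the sum of the roots of $p$ in $|z|<r$, where $r<1$, and define $s_F(r)$ likewise. In the order of increasing modulus, the monic polynomial with those roots is one of the $A_k$. The function $\log M_{A_k}(1)-\log|A_k(e^{i\theta})|$ is nonnegative. Its mean is $\log M_{A_k}(1)$ and its mean against $e^{i\theta}$ is $s_p(r)/2$. Therefore
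\begin{equation}\label{eq:sum}
\log M_{A_k}(1)\ge|s_p(r)|/2.
\end{equation}
We shall show that $|s_p(r)|$ reaches the order $\sqrt n$.

Fix $K\ge1$, let $n$ be large, and put $r_1=1-2K/n$ and $r_2=1-K/n$. Consider
\[
I_F(r)=\frac1{2\pi r}\int_0^{2\pi}\log|F(re^{i\theta})|\,e^{i\theta}\,d\theta.
\]
A factor of $F$ with no zeros in $|z|\le r_2$ contributes a constant to $I_F(r)$ for $r\le r_2$. A factor $z-a$ contributes $-a/(2\max(r,|a|)^2)$. Hence
\begin{equation}\label{eq:Y}
Y_F:=I_F(r_2)-I_F(r_1)=\int_{r_1}^{r_2}\frac{s_F(r)}{r^3}\,dr=\sum_{F(a)=0}a\,\psi(|a|),
\end{equation}
where $\psi(x)=\int_{\max(x,r_1)}^{r_2}r^{-3}\,dr$ for $x<r_2$ and $\psi(x)=0$ otherwise. The same identities hold for $p$.

The zeros of $F$ in the unit disc form a determinantal process \cite{PV} with kernel $\sum_{j\ge0}\phi_j(z)\overline{\phi_j(w)}$, where $\phi_j(z)=\sqrt{(j+1)/\pi}\,z^j$. By rotational symmetry, $Y_F$ has mean zero and its real part carries half its variance. With $\chi(z)=z\psi(|z|)$, the variance is
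\[
\E|Y_F|^2=\sum_j\|\chi\phi_j\|^2-\sum_{j,k}|\langle\chi\phi_j,\phi_k\rangle|^2
=\sum_j\frac{j+1}{j+2}\operatorname{Var}\psi(R_j).
\]
Here the inner product is that of $L^2$ on the disc, only $k=j+1$ contributes, and $R_j$ has distribution function $x^{2j+4}$ on $[0,1]$. For $n/K\le j\le2n/K$, each of the events $R_j\le r_1$ and $R_j\ge r_2$ has probability at least $c$. We have $\psi\ge K/n$ on the first and $\psi=0$ on the second. Thus $\E|Y_F|^2\ge cK/n$.

We use the following case of a theorem of Soshnikov \cite[Theorem 1]{So}. Take a determinantal process with Hermitian kernel, and uniformly bounded real functions $\varphi_n$ of compact support. If the variance $v_n$ of $\sum\varphi_n(a)$ tends to infinity and $\E\sum|\varphi_n(a)|=O(v_n)$, the standardized sums are asymptotically normal. The theorem applies to $\varphi_n=(n/K)\operatorname{Re}\chi$, because the expected number of zeros in $|z|<r_2$ is $r_2^2/(1-r_2^2)\le n/K$. So, for each $t>0$,
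\begin{equation}\label{eq:clt}
\Pr\bigl(|Y_F|\le2t\sqrt{K/n}\bigr)\le Ct+o(1).
\end{equation}

It remains to pass from $F$ to $p$. If $X$ and $X'$ are jointly complex Gaussian with correlation $\varrho$, the covariance of $\log|X|$ and $\log|X'|$ is $\frac14\sum_{k\ge1}|\varrho|^{2k}/k^2$ \cite[Section 3.5]{HKPV}. Let $r$ be $r_1$ or $r_2$. At a point of modulus $r$, the values of $F$ and $p$ have $|\varrho|^2=1-r^{2n+2}\ge1-e^{-2K}$. The variance of $\log|F/p|$ is therefore at most
\[
v(K)=\frac12\sum_{k\ge1}\frac{1-(1-e^{-2K})^k}{k^2},
\]
which tends to $0$ as $K\to\infty$.

At two points of that circle an angle $\theta\in[-\pi,\pi]$ apart, the values of $F$ and $p$ have covariances at most $2/|1-r^2e^{i\theta}|\le C/|\theta|$ in modulus. Their variances are at least $cn/K$. The covariance of $\log|F/p|$ at the two points is thus at most $C(K/n\theta)^2$ in modulus. Since the mean of $\log|F/p|$ is constant on the circle,
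\[
\E|I_F(r)-I_p(r)|^2\le C\int_0^\pi\min\Bigl(v(K),\frac{K^2}{n^2\theta^2}\Bigr)d\theta\le C\sqrt{v(K)}\,\frac Kn.
\]
By Chebyshev's inequality and (\ref{eq:clt}), we have $|Y_p|\ge t\sqrt{K/n}$ except with probability $Ct+C\sqrt{v(K)}/t^2+o(1)$. This probability is made as small as we please by choosing first $t$ and then $K$. By (\ref{eq:Y}) and (\ref{eq:sum}), there is then a $k$ with
\[
\log M_{A_k}(1)\ge\frac t4\sqrt{n/K}.
\]

The roots of this $A_k$ lie in the unit disc, so $M_{Q_k}(1)\ge|Q_k(0)|\ge|p_0|$. Also $k<n$, since $M_{A_n}(1)\le2n^{3/2}$ by (\ref{eq:typical}). The constant term $Q_k(0)$ comes from the last addition in Horner's recurrence. If that addition has relative error $u$ and everything else is exact, then $\hat p=p+uQ_k(0)A_k$. Both $g$ and $\|\hat p-p\|_p/u$ are therefore at least $M_{A_k}(1)/(2n^{3/2})$. Finally, (\ref{eq:move}) turns a large backward error into a large error in some root. We have proved the following theorem.

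\begin{thm}\label{thm:random}
Let $p$ have independent standard complex Gaussian coefficients, let its roots be removed in order of increasing modulus by Horner's recurrence, and let $\omega_n\to0$. With probability tending to $1$, every root has relative condition number at most $n^4$, while $g\ge e^{\omega_n\sqrt n}$. Moreover, there is one addition such that a relative error $u$ in it, with all other operations exact, causes a backward error of at least $ue^{\omega_n\sqrt n}$. However the computed roots are then matched with the true ones, some root has relative error at least $\frac12n^{-3}\min(1,ue^{\omega_n\sqrt n})$.
\end{thm}

\section{Pivoting}

The order of increasing modulus fails because the roots removed so far are not a balanced sample of all the roots. We would like $|A_k|$ to be nearly proportional to $|p|^{k/n}$ on each circle about the origin. The factors $A_k$ and $Q_k$ would then be largest at the same places. The pivoting rule takes the next root where $|A_k|$ is most in excess.

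\subsection{Connection to random walks}

Let $0<\delta\le1/(50n)$. Consider $m\le n$ points in the disc $|z|\le3$, any two of which are either equal or at least $\delta$ apart. Put $\ell=\log(1/\delta)$ and $\lambda(z)=\log\max(|z|,\delta^2)$. For an ordering $x_1,\dots,x_m$, define
\[
D_k(z)=\sum_{i\le k}\lambda(z-x_i)-\frac km\sum_{i\le m}\lambda(z-x_i).
\]
The function $D_k$ is known once the first $k$ points have been chosen. We call the ordering \emph{greedy} if
\begin{equation}\label{eq:greedy}
D_{j-1}(x_j)\ge D_{j-1}(x_i)-1\qquad\text{whenever }i>j.
\end{equation}
The slack of $1$ allows for rounding errors. If the points are distinct, maximizing $D_k$ over the remaining points is the rule (\ref{eq:plain}) for $\prod(z-x_i)$. Our aim is to bound $|D_k|$ for a greedy ordering.

We transfer the problem to $\mathbb Z^2$. Let $S_t$ be the simple random walk and $\mathcal P$ its transition operator. The walk is recurrent, and its potential kernel $\mathfrak a$ satisfies
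\[
\mathfrak a(0)=0,\qquad(\mathcal P-I)\mathfrak a=\mathbf 1_{\{0\}},\qquad\mathfrak a(y)=\frac2\pi\log(c_0|y|)+O(|y|^{-2}),
\]
with $c_0=5.03\ldots$ \cite[Section 4.4]{LL}. If a charge $\varrho$ has finite support and total zero, its potential $U=-\sum_y\varrho(y)\mathfrak a(\cdot-y)$ is bounded and $(I-\mathcal P)U=\varrho$.

For a nonempty set $W$, let $\tau\ge0$ be the first time the walk is in $W$. Let $G_W(y,y')$ be the expected number of visits to $y'$ before time $\tau$, starting from $y$. The function $G_W$ is finite and symmetric. Optional stopping gives
\begin{equation}\label{eq:stop}
U(y)=\E_yU(S_\tau)+\sum_{y'\notin W}G_W(y,y')\varrho(y').
\end{equation}

Let $y_i$ be a lattice point nearest to $x_i/(c_0\delta^2)$, with equal $x_i$ given the same $y_i$. We call the $y_i$ \emph{sites}. Distinct sites are between $c/\delta$ and $C/\delta^2$ apart, and
\[
\mathfrak a(y_i-y_j)=\frac2\pi\bigl(\lambda(x_i-x_j)+2\ell\bigr)+O(\delta)
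\]
for all $i$ and $j$. Let $V_k$ be the potential of the charge $\sum_{i\le k}\mathbf 1_{\{y_i\}}-\frac km\sum_{i\le m}\mathbf 1_{\{y_i\}}$. Then
\begin{equation}\label{eq:transfer}
V_k(y_i)=-\frac2\pi D_k(x_i)+O(1),
\end{equation}
and (\ref{eq:greedy}) becomes
\begin{equation}\label{eq:greedyV}
V_{j-1}(y_j)\le V_{j-1}(y_i)+C\qquad(i>j).
\end{equation}
If $y$ is a site and $W$ is a nonempty set of other sites, then
\begin{equation}\label{eq:resist}
c\ell\le G_W(y,y)\le C\ell.
\end{equation}
The upper bound follows from $G_{\{y'\}}(y,y)=2\mathfrak a(y-y')$. For the lower bound, count only the visits made before the walk is at distance $c/\delta$ from $y$. Their expected number is the mean of $\mathfrak a(\cdot-y)$ at the exit point.

Let $H$ be the largest value of $\sup V_k-\inf V_k$ for $0\le k\le m$. We shall derive an inequality with $H$ on the left and $\sqrt H$ on the right. Since $V_0=V_m=0$, we may fix $N$ with $0<N<m$.

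\paragraph{Records.}
For $j\le N$, let $W_j=\{y_i:j<i\le N\}$. Let $J$ be the set of $j$ with $1\le j\le N$ and $y_j\notin W_j$. Each of the sites $y_1,\dots,y_N$ has exactly one index in $J$. We say that $j\in J$ is a \emph{record} of the walk if the walk visits $y_j$ before it visits $W_j$. The records occur in increasing order and the last one is $N$. The record after $j$ is the index of the first site of $W_j$ to be visited. Let $\nu$ be the number of records other than $N$.

Take $j\in J$ with $j<N$, and put $\gamma_j=G_{W_j}(y_j,y_j)$. Outside $W_j$, the charge of $V_N-V_{j-1}$ is at most $\mathbf 1_{\{y_j\}}$. So (\ref{eq:stop}), with $W=W_j$, gives
\[
(V_N-V_{j-1})(y_j)\le\E_{y_j}(V_N-V_{j-1})(S_\tau)+\gamma_j.
\]
The site $S_\tau$ is $y_i$ for some $i>j$. Adding (\ref{eq:greedyV}), we get
\[
V_N(y_j)\le\E_{y_j}V_N(S_\tau)+C\ell.
\]
Following the walk from record to record yields
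\[
V_N(y_j)\le V_N(y_N)+C\ell\,\E_{y_j}\nu\qquad(j\in J).
\]
We have $|V_N-V_{N-1}|\le C\ell$ at all sites. Hence (\ref{eq:greedyV}) also gives $V_N(y_N)\le V_N(y_i)+C\ell$ for $i>N$.

The charge of $V_N$ can be positive only at the $y_i$ with $i\le N$, and negative only at the $y_i$ with $i>N$. By (\ref{eq:stop}), $V_N$ attains its supremum on the first set and its infimum on the second. Therefore
\begin{equation}\label{eq:osc}
\sup V_N-\inf V_N\le C\ell\Bigl(1+\max_{j\in J}\E_{y_j}\nu\Bigr).
\end{equation}

\paragraph{The matrix of record probabilities.}
For $i,j\in J\setminus\{N\}$, let $L_{ij}$ be the probability that $j$ is a record of the walk started at $y_i$. Thus $L_{ii}=1$ and $L_{ij}=0$ for $j<i$. Splitting the visits to $y_{i'}$ at the first visit to $y_j$, and using the symmetry of $G_{W_j}$, we find
\[
G_{W_j}(y_i,y_{i'})-G_{W_{j-1}}(y_i,y_{i'})=L_{ij}\,G_{W_j}(y_j,y_{i'})=\gamma_jL_{ij}L_{i'j}.
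\]
If $j\notin J$, then $W_{j-1}=W_j$. Summing over $j\le s$, where $s<N$, and using (\ref{eq:resist}),
\begin{equation}\label{eq:chol}
c\ell\sum_{j\in J,\ j\le s}L_{ij}L_{i'j}\le G_{W_s}(y_i,y_{i'}).
\end{equation}

To bound the right side, we compare two consecutive stretches of the ordering. For $0\le s'<s<N$, the function
\[
U=(V_s-V_{s'})-\frac{s-s'}{N-s}(V_N-V_s)
\]
is the potential of unit charges at $y_{s'+1},\dots,y_s$ together with a negative charge on $W_s$. The uniform parts of the charges cancel. We have $\sup U-\inf U\le2H(N-s')/(N-s)$, and (\ref{eq:stop}) gives
\begin{equation}\label{eq:rows}
\sum_{s'<i'\le s}G_{W_s}(y,y_{i'})\le2H\,\frac{N-s'}{N-s}\qquad\text{for every }y.
\end{equation}

Partition $J\setminus\{N\}$ into the sets $J_\alpha=\{j\in J:2^\alpha\le N-j<2^{\alpha+1}\}$, $\alpha\ge0$. Let $L^{\alpha\beta}$ be the block of $L$ with rows in $J_\alpha$ and columns in $J_\beta$. It is zero if $\alpha<\beta$. If $\alpha\ge\beta$ and both sets are nonempty, take $s=N-2^\beta$ and $s'=\max(0,N-2^{\alpha+1})$. By (\ref{eq:chol}) and (\ref{eq:rows}), the nonnegative symmetric matrix $L^{\alpha\beta}(L^{\alpha\beta})^T$ has row sums at most $C2^{\alpha-\beta}H/\ell$. Hence
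\[
\|L^{\alpha\beta}\|_2\le C2^{(\alpha-\beta)/2}\sqrt{H/\ell}.
\]
Let $\Lambda$ be the diagonal matrix equal to $2^\alpha$ on $J_\alpha$. The blocks of $\Lambda^{-1}L\Lambda$ have norm at most $C2^{-(\alpha-\beta)/2}\sqrt{H/\ell}$. Summing over the block diagonals,
\begin{equation}\label{eq:norm}
\|\Lambda^{-1}L\Lambda\|_2\le C\sqrt{H/\ell}.
\end{equation}

\paragraph{The number of records.}
We need the row sums of $L$ and not its $2$-norm. As in Kac's moment formula, the two are connected by powers of $L$. By the strong Markov property, $L_{ij_1}L_{j_1j_2}\cdots L_{j_{q-1}j_q}$ is the probability that $j_1\le\dots\le j_q$ are all records. If $\mathbf 1$ is the vector of ones,
\[
(L^q\mathbf 1)_i=\E_{y_i}\binom{\nu+q-1}{q}\ge\frac{(\E_{y_i}\nu)^q}{q!}.
\]
The diagonal entries of $\Lambda$ lie between $1$ and $n$, so (\ref{eq:norm}) bounds the left side by $n^{3/2}(C\sqrt{H/\ell})^q$. The choice $q=\lceil\log n\rceil$ gives
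\[
\E_{y_i}\nu\le C\sqrt{H/\ell}\,\log n.
\]
We insert this in (\ref{eq:osc}) and take the maximum over $N$, to get
\[
H/\ell\le C+C\sqrt{H/\ell}\,\log n.
\]
Thus $H\le C\ell\log^2n$.

By (\ref{eq:transfer}), the numbers $D_k(x_1),\dots,D_k(x_m)$ lie in an interval of length $C\ell\log^2n$. On the disc of radius $\delta^2$ about $x_i$, the function $D_k$ differs from $D_k(x_i)$ by $O(n\delta)=O(1)$. Outside these discs it is harmonic, and it vanishes at infinity. The maximum principle completes the proof of the following theorem.

\begin{thm}\label{thm:greedy}
Let $0<\delta\le1/(50n)$. For any greedy ordering of at most $n$ points in $|z|\le3$, any two of which are equal or at least $\delta$ apart,
\[
|D_k(z)|\le C\log(1/\delta)\log^2n
\]
for all $k$ and all $z\in\mathbb C$.
\end{thm}

\subsection{Growth under pivoting}

Let $b_1,\dots,b_n$ be nonzero approximations to the roots. Let $\delta$ be the power of two with $n^{-3}/32<\delta\le n^{-3}/16$. The \emph{pivoted order} is defined as follows.
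\begin{enumerate}
\item Put $b_i$ in group $l$ if $2^l\le|b_i|<2^{l+1}$. Round $2^{-l}b_i$ to a nearest point $x_i$ of the lattice $\delta(\mathbb Z+\mathrm i\mathbb Z)$.
\item Give the points $x_i$ of each group a greedy ordering.
\item In a group with $m$ members, assign the time $j/m$ to the $j$-th member. Merge the groups in order of time, breaking ties in any way.
\end{enumerate}
This takes $O(n^2)$ operations, if a logarithm counts as one. The comparisons in the first step need not be exact, as we use only $1/2\le|x_i|\le3$ and the smallness of the rounding.

We first bound the growth factor when $p$ is monic and its roots are exactly the rounded points $2^lx_i$. For a monic divisor $f$ of $p$, let $U_f(z)$ be the sum of $\log\max(|z-2^lx_i|,2^l\delta^2)$ over the roots of $f$. Then $\log|f|\le U_f$. Each term of $U_p(z)$ is the average of $\log|z-w|$ as $w$ runs over the circle of radius $2^l\delta^2$ about a root. Thus $U_p$ is an average of $\log|\tilde p|$ over polynomials $\tilde p$ whose roots have been moved by relative amounts at most $2\delta^2$. By (\ref{eq:move}),
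\begin{equation}\label{eq:smooth}
\max_{|z|=r}U_p(z)\le\log M_p(r)+1.
\end{equation}

Consider the first $k$ roots in the pivoted order, and let $t\in(0,1]$ be the time of the $k$-th. If a group with $m$ members supplies $j$ of these roots, then $|j-tm|\le1$. In the variable $\zeta=2^{-l}z$, and apart from a constant, that group contributes
\[
D_j(\zeta)+\Bigl(\frac jm-t\Bigr)\sum_{i\le m}\lambda(\zeta-x_i)
\]
to the function $E=U_{A_k}-tU_p$.

By Theorem \ref{thm:greedy}, this contribution varies by at most $C\log^3n$ on any circle $|\zeta|=R$ with $1/4\le R\le4$. It is harmonic in $|\zeta|\le1/4$. After a multiple of $\log|\zeta|$ is subtracted, it is also harmonic in $|\zeta|\ge4$, including infinity. By the Poisson formula, it varies by at most $C\min(R,1/R)\log^3n$ on $|\zeta|=R$ for every $R>0$.

Since $\sum_l\min(2^{-l}r,2^l/r)\le4$, the function $E$ varies by at most $C\log^3n$ on every circle $|z|=r$. We have $U_{A_k}=tU_p+E$ and $U_{Q_k}=(1-t)U_p-E$. With maxima and minima taken over that circle,
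\[
\log M_{A_k}(r)+\log M_{Q_k}(r)\le\max U_p+\max E-\min E.
\]
By (\ref{eq:smooth}), the right side is at most $\log M_p(r)+C\log^3n$. We pass from the rounded points to the true roots by (\ref{eq:gmove}) and obtain the following bound.

\begin{thm}\label{thm:growth}
Let $p$ have nonzero roots $z_1,\dots,z_n$, not necessarily distinct, and suppose $|b_i-z_i|\le|z_i|/(100n^3)$. The pivoted order computed from the $b_i$ has growth factor $g\le\exp(C\log^3n)$.
\end{thm}

\section{Backward error of repeated deflation}

We now follow the computation in floating point arithmetic. The algorithm is the classical one. Step $k$ applies Newton's iteration to the current quotient $f$, starting from $b_k$ and evaluating $f$ and $f'$ by Horner's rule. It stops at the first iterate $z$ for which the computed values satisfy
\begin{equation}\label{eq:test}
|f(z)|\le100\,nu\,|f|(|z|).
\end{equation}
That iterate is $a_k$, and it is removed by composite deflation.

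For $nu\le c$, Horner's rule gives $f(z)$ with error at most $3nu|f|(|z|)$ and $zf'(z)$ with error at most $Cn^2u|f|(|z|)$ \cite[Chapter 5]{H}. The true value of $|f(z)|/|f|(|z|)$ is therefore at most $110nu$ if the test succeeds, and at least $90nu$ if it fails.

\subsection{Propagation of rounding errors}

In this subsection the roots $z_i$ of $p$ are simple. Define
\[
d_i=\min\Bigl(|z_i|,\ \min_{j\ne i}|z_i-z_j|\Bigr),\qquad
\mu=\max_i\frac{M_p(|z_i|)}{d_i\,|p'(z_i)|}.
\]
Bernstein's inequality gives $\mu\ge1/n$. Let $\rho=1/(100n^3)$, and let $B_i$ be the closed disc of radius $\rho d_i$ about $z_i$. These discs are disjoint. We say that floating point numbers $b_1,\dots,b_n$ \emph{isolate} the roots if $b_i\in B_i$ for every $i$.

On the boundary of $B_i$, we have $|p(z)|\ge\frac12\rho d_i|p'(z_i)|$ and $M_p(|z|)\le(1+\rho)^nM_p(|z_i|)\le2M_p(|z_i|)$. By Rouch\'e's theorem, for $P$ of degree at most $n$,
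\begin{equation}\label{eq:rouche}
\|P-p\|_p<\frac{\rho}{4\mu}\quad\Longrightarrow\quad P\text{ has one root in each $B_i$ and no others.}
\end{equation}

Suppose that the starting values isolate the roots, that $g$ is the growth factor of the order $z_1,\dots,z_n$, and that
\begin{equation}\label{eq:small}
n^6g\mu u\le c_1
\end{equation}
for a small enough absolute constant $c_1$. We allow relative errors of $4u$ in the stored coefficients of $p$. After $k$ steps, let $A=\prod_{i\le k}(z-a_i)$, let $f$ be the stored quotient, and let $P_k=Af$. We show by induction that
\begin{equation}\label{eq:induct}
\|P_k-p\|_p\le C_1(k+1)n^2gu,\qquad a_i\in B_i\ \text{ for }i\le k,
\end{equation}
with an absolute constant $C_1$ that does not depend on $c_1$. For $k=0$ this follows from (\ref{eq:cauchy}).

Assume (\ref{eq:induct}) for some $k<n$. By (\ref{eq:small}) and (\ref{eq:rouche}), $P_k$ has one root $w_j$ in each $B_j$. The roots of $f$ are $w_{k+1},\dots,w_n$. By (\ref{eq:gmove}), the growth factor of $P_k$ in the order $w_1,\dots,w_n$ is at most $3g$, and so
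\begin{equation}\label{eq:current}
M_A(r)M_f(r)\le6gM_p(r)\qquad\text{for all }r.
\end{equation}

Next we check that Newton's iteration finds the intended root. Put $i=k+1$ and suppose $|z-w_i|\le2\rho d_i$, as is true of $z=b_i$. For $j\ne i$, the difference $z-w_j$ agrees with $z_i-z_j$ to within a relative error of $4\rho$. It follows that
\[
(z-w_i)\frac{f'(z)}{f(z)}=1+\theta,\quad|\theta|\le4n\rho\le\frac1{100},
\qquad
\left|\frac{A(z)f(z)}{z-w_i}\right|\ge\frac12|p'(z_i)|.
\]
Together with $|z|\ge d_i/2$, these give $|zf'(z)|M_A(|z|)\ge M_p(|z|)/(16\mu)$. By (\ref{eq:current}),
\[
|zf'(z)|\ge\frac{M_f(|z|)}{96g\mu}.
\]
So the computed derivative has relative error at most $Cn^3g\mu u\le1/100$.

If the test (\ref{eq:test}) fails, the computed $f(z)$ has relative error at most $1/30$. The computed Newton correction then agrees with $z-w_i$ to within a relative error of $1/10$. In addition,
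\[
90nu\,|f|(|z|)\le|f(z)|\le2n\frac{|z-w_i|}{|z|}\,|f|(|z|),
\]
which shows that $|z-w_i|\ge45u|z|$. Subtracting the correction adds a rounding error of at most $2u|z|$. The distance to $w_i$ is therefore at least halved. After $O(\log(1/u))$ iterations the test succeeds, at a point $a_i$ within $3\rho d_i$ of $z_i$.

Theorem \ref{thm:one}, with $\eta=110nu$, now gives $P_{k+1}=P_k+Ae$ with $\|e\|_f\le Cn^2u$. By (\ref{eq:current}), $\|Ae\|_p\le C_1n^2gu$. The point $a_i$ is an exact root of $P_{k+1}$, so it lies in one of the discs by (\ref{eq:rouche}), and that disc can only be $B_i$. This completes the induction.

The polynomial $P_n$ is a constant multiple of $\prod(z-a_k)$. Letting $r\to\infty$ shows that the constant agrees with $p_n$ to within a relative error of $\|P_n-p\|_p$. We have the following theorem.

\begin{thm}\label{thm:round}
Suppose that $p$ has simple roots, that the starting values isolate them, and that the order has growth factor $g$ with $n^6g\mu u\le c_1$. Then Newton's method with composite deflation terminates in $O(n^2\log(1/u))$ operations, and the computed roots have backward error at most $Cn^3gu$. The conclusion is the same if the stored coefficients have relative errors of at most $4u$.
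\end{thm}

The number $\mu$ appears in the hypothesis but not in the bound. Individual roots may have errors much larger than $n^3gu$. Each error is passed on to the quotient, and the later roots compensate for it.

Under (\ref{eq:small}), starting values do not have to be more accurate than working precision allows. A point that passes the test (\ref{eq:test}) for the stored $p$ is, by Theorem \ref{thm:one}, an exact root of a polynomial within $Cn^2u$ of $p$. By (\ref{eq:rouche}) it lies in one of the $B_i$. Any method without deflation that ends with one such point for each root therefore supplies isolating values.

\subsection{Ill-conditioned polynomials}

Condition (\ref{eq:small}) fails if $p$ is too close to a polynomial with a multiple root. We restore it by a random perturbation. Perturbations are used for a similar purpose in eigenvalue computations by Banks et al.\ \cite{BGKS}. The argument below, which keeps away from critical values and then appeals to univalent functions, follows Smale \cite{Sm}.

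Let $0<\sigma\le1/2$, and let $\tilde p$ have coefficients $p_j(1+\sigma\xi_j)$, where the $\xi_j$ are independent and uniform in the unit disc. Fix $j$ with $p_j\ne0$, and condition on all $\xi_i$ with $i\ne j$. We may write
\[
\tilde p(z)=\sigma p_jz^j\bigl(\xi_j-R(z)\bigr),
\]
where $R$ is a nonconstant rational function that does not depend on $\xi_j$. It has at most $n$ critical points other than $0$ and $\infty$, and at most one of $R(0)$ and $R(\infty)$ is finite. Its values at all these points include at most $n+1$ finite numbers. The probability that $\xi_j$ is within distance $\beta$ of one of them is at most $(n+1)\beta^2$.

Suppose it is not. The roots $z_i$ of $\tilde p$ are then simple. For each $i$, there is a branch of $R^{-1}$ that is univalent on the disc of radius $\beta$ about $\xi_j$ and sends $\xi_j$ to $z_i$. This branch omits $0$, $\infty$, and all the other roots. Koebe's quarter theorem gives $d_i\ge\beta/(4|R'(z_i)|)$, where $d_i$ now refers to $\tilde p$. In other words,
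\[
d_i\,|\tilde p'(z_i)|\ge\tfrac14\sigma\beta\,|p_j||z_i|^j.
\]
Take $\beta=1/((n+1)T)$ with $T\ge1$. With probability at least $1-1/T^2$, the last inequality holds for all $i$ and $j$. By (\ref{eq:cauchy}), the value of $\mu$ for $\tilde p$ then satisfies
\begin{equation}\label{eq:mu}
\mu\le\frac{8(n+1)^2T}{\sigma}.
\end{equation}

Isolating values satisfy the hypothesis of Theorem \ref{thm:growth}, so the pivoted order for $\tilde p$ has $g\le\exp(C\log^3n)$. Put $\sigma=Tu\exp(C_2\log^3n)$ with $C_2$ large enough. Then (\ref{eq:mu}) implies (\ref{eq:small}), and Theorem \ref{thm:round} gives a backward error of at most $\sigma$ relative to $\tilde p$.

We also have $\|\tilde p-p\|_p\le(n+1)\sigma$. If $\sigma\le1/(4n)$, the polynomial $\tilde p_n\prod(z-a_k)$ is thus within $(n+3)\sigma$ of $p$. Replacing its leading coefficient by $p_n$ adds at most $4\sigma$. We arrive at the main theorem.

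\begin{thm}\label{thm:main}
There is an absolute constant $C_2$ with the following property. Let $p$ be any complex polynomial of degree $n\ge2$ with $p(0)\ne0$. Let $T\ge1$ and suppose that
\[
\sigma=Tu\exp(C_2\log^3n)\le\frac1{4n}.
\]
Let $\tilde p$ have coefficients $p_j(1+\sigma\xi_j)$, with the $\xi_j$ independent and uniform in the unit disc, and let these be stored with relative errors of at most $4u$. With probability at least $1-1/T^2$, the roots of $\tilde p$ are simple, and the following holds for all starting values that isolate them and for all rounding errors. Newton's method with composite deflation in the pivoted order terminates in $O(n^2\log(1/u))$ operations, and the computed roots satisfy
\[
\Bigl\|\,p_n\prod_{k=1}^n(z-a_k)-p\,\Bigr\|_p\le5n\sigma.
\]
\end{thm}

With $T=n$, the backward error is $u\exp(O(\log^3n))$ and the probability of failure is at most $1/n^2$. By (\ref{eq:coef}), every elementary symmetric function of the computed roots has an error of that size relative to the Newton polygon. This is so even for $p=(z-1)^n$, whose individual roots may not be correct to a single digit.

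\section{Conclusions}

We have studied how the rounding errors of successive deflations accumulate. In the order of increasing modulus, one rounding error can cost a number of digits proportional to $\sqrt n$ on a Gaussian polynomial whose roots are all well-conditioned. This supports the suggestion of Navarrete and Viswanath \cite{NV} that deflation, as usually practiced, harms individual roots. The theorem is about the exact order of the moduli, which practical codes follow only roughly.

Composite deflation loses only $O(\log^3n)$ digits of backward accuracy, with high probability and for any polynomial, once the coefficients have been perturbed slightly and the pivots are chosen from isolating approximations. It then reproduces all symmetric functions of the roots, which a separate computation of each root does not guarantee.

The bounds are asymptotic and we have not evaluated their constants. We do not claim that the exponent $3$ is best possible. Any order with a smaller growth factor may be used in Theorem \ref{thm:round}. It would be useful to know whether the pivots can be chosen without first locating all the roots roughly, and whether the random perturbation can be omitted.

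\end{document}
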